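# Stochastic bilevel structural optimization: short existence proofs under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the existence theorem of Christiansen, Patriksson and Wynter for elastic structures in unilateral contact, with finitely many scenarios and with zero lower design bounds allowed. For non-coercive quadratic objectives, they offer two hypotheses as equivalent: a bound on the optimal displacements, and the closedness of a level set of designs. Under the first, we prove the theorem in a few lines for every lower semicontinuous objective. Under the second, the theorem is false as stated. We give a counterexample, and prove the theorem for continuous objectives whose curvature along zero-energy displacements depends on the design only through its topology. The proof is elementary and self-contained.

We also prove their differentiability result for positive lower bounds directly. Their theorem on continuity in the lower bounds fails even for the squared norm of the displacements. We recover it, under a level-set condition, for continuous objectives that are constant on the equilibria of some optimal design.

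## 1 Introduction

The subject of this paper is the optimal distribution of material in a linear elastic structure whose loads, stiffnesses and obstacles are random. The upper level chooses element volumes, and the lower level determines an equilibrium in each scenario. When elements may vanish, the equilibria may be non-unique or absent, and the existence of an optimal design is not obvious.

The model is due to Christiansen, Patriksson and Wynter (2001), referred to as CPW. All references to their statements concern the manuscript of March 9, 2000, which we have not compared with the journal text. We take as their main theorem the existence of an optimal solution, with inf-compactness (CPW 2.2) and without it (CPW 2.5). The second case assumes that a level set of designs is closed (CPW 2.4). They assert in CPW 2.8 that this is equivalent to a bound on the optimal displacements (CPW 2.7).

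**The theorem cannot be proved in its full printed form, because CPW 2.5 is false.** Its proof uses accumulation points of displacements that need not be bounded. Example 3.1 satisfies its hypotheses and has no optimal solution; it also refutes CPW 2.8. We prove the following instead.

- Under inf-compactness, or under the displacement bound, existence holds for all lower semicontinuous objectives (Proposition 2.3). These two cases are obtained at full strength, and the second no longer needs a quadratic objective.
- Under the closed level set hypothesis, existence and the equivalence hold for continuous, lower bounded quadratic objectives that satisfy one additional curvature condition (Proposition 2.9). The condition cannot be omitted. It holds whenever the Hessian is independent of the design, and for both concrete objectives used by CPW.

The existence proofs need no multipliers, no enumeration of contact states and no semicontinuity analysis of the implicit objective. Nor do they quote the Frank–Wolfe theorem. Beyond linear algebra and compactness, they use only Minkowski's theorem that a polyhedral cone is finitely generated.

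Section 2 gives these proofs, and then treats differentiability (CPW 2.9) and continuity in the lower bounds (CPW 2.11). The latter also needs stronger hypotheses. Section 3 contains the counterexamples.

### 1.1 The deterministic problem

The designs and the admissible displacements form the sets

$$\mathcal X:=\{x\in\mathbb R^n\mid 1^Tx=V,\ l\le x\le u\},\qquad \mathcal Y:=\{y\in\mathbb R^m\mid Cy\le g\}.$$

Here $0\le l<u$, the set $\mathcal X$ contains a positive vector, and $\mathcal Y\neq\emptyset$. The stiffness matrix is $K(x):=\sum_i x_iK_i$. Each $K_i$ is symmetric and positive semidefinite, and $K(x)$ is positive definite for $x>0$.

The *equilibria* of $x$ are the minimizers over $\mathcal Y$ of

$$\Pi(x,y):=\tfrac12y^TK(x)y-F^Ty .$$

Equivalently, they are the points $y\in\mathcal Y$ with

$$(K(x)y-F)^T(z-y)\ge0,\qquad z\in\mathcal Y. \tag{1}$$

A positive design has exactly one equilibrium. The *topology* of $x$ is the set $\{i\mid x_i>0\}$. It determines $\ker K(x)$, whose elements are called *mechanisms*.

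We now describe the earlier work. CPW build on Patriksson and Wynter (1999). Without coercivity, they split the optimality system into polyhedral pieces and apply the results of Frank and Wolfe (1956) and Eaves (1971) to each. Existence and continuity theorems for related models were obtained by Patriksson and Petersson (2002) and by Evgrafov, Patriksson and Petersson (2003). It is well known in stress-constrained design that small positive bounds can miss an optimal topology; see Cheng and Guo (1997). We are not aware of an earlier record of the failures shown in Section 3.

Our tools also have precedents. Proposition 2.3 is the usual Weierstrass argument, which CPW use in the inf-compact case. Lemma 2.7 is a relative of the weight-independent bounds for least squares of Dikin (1974), Stewart (1989) and Todd (1990), extended to sums of semidefinite matrices by Forsgren and Sporre (2001). Its proof borrows the sign-compatible decomposition of Rockafellar (1969) and Cook et al. (1986). That device has been applied to separable quadratic programs by Granot and Skorin-Kapov (1990) and by Cui, Li and Miao (2026). Lemma 2.8 is the orthant case of the Frank–Wolfe theorem with a bound on the minimizer, and we prove it by a standard minimal-support argument.

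## 2 The stochastic bilevel model

Let $\mathcal L$ be a finite set of scenarios with probabilities $\rho_\ell>0$. Each scenario has its own data as in Section 1.1, an equilibrium set $\mathcal S_\ell(x)$, and a cost $f_\ell:\mathcal X\times\mathbb R^m\to\mathbb R$. (In CPW the costs coincide.) With $y=(y_\ell)_{\ell\in\mathcal L}$, the problem is to

$$\text{minimize}\quad\Phi(x,y):=\sum_{\ell}\rho_\ell f_\ell(x,y_\ell)\quad\text{over}\quad\mathcal G:=\{(x,y)\mid x\in\mathcal X,\ y_\ell\in\mathcal S_\ell(x)\text{ for all }\ell\}. \tag{2}$$

Let $v^*$ be its infimum, and let $\mathcal S\subseteq\mathcal X$ be the set of designs that have an equilibrium in every scenario. The implicit objective is

$$\hat f(x):=\sum_\ell\rho_\ell\inf_{z\in\mathcal S_\ell(x)}f_\ell(x,z),\qquad x\in\mathcal S.$$

Throughout, the $f_\ell$ are lower semicontinuous. CPW assume this in their first existence result and use continuity in proving the second.

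The set $\mathcal G$ is nonempty, and it is closed because (1) is preserved under limits. Hence

$$\text{every accumulation point of a minimizing sequence for (2) is optimal.} \tag{3}$$

### 2.1 Properties of the model

By (3), it suffices to find one bounded minimizing sequence. The first two assumptions, which are CPW 2.1 and 2.7, supply one directly.

**ASSUMPTION 2.1** (Inf-compactness). *Each $f_\ell$ has bounded lower level sets on the graph $\{(x,z)\mid x\in\mathcal X,\ z\in\mathcal S_\ell(x)\}$.*

**ASSUMPTION 2.2** (Bounded optimal displacements). *There are $x^0\in\mathcal S$ and $r>0$ such that, whenever $x\in\mathcal S$ and $\hat f(x)\le\hat f(x^0)$, each $f_\ell(x,\cdot)$ has a minimizer over $\mathcal S_\ell(x)$ of norm at most $r$.*

**PROPOSITION 2.3** (Existence under a boundedness condition). *Under either Assumption 2.1 or Assumption 2.2, problem (2) has an optimal solution.*

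*Proof:* Under Assumption 2.1, each $f_\ell$ has compact lower level sets on its graph, so it is bounded below there. Along any minimizing sequence each term of $\Phi$ is then bounded above, and so the sequence is bounded.

Under Assumption 2.2, choose $x^t\in\mathcal S$ with $\hat f(x^0)\ge\hat f(x^t)\to v^*$, and pair each $x^t$ with minimizers of norm at most $r$. This is a bounded minimizing sequence. In both cases (3) applies. □

The next two assumptions are CPW 2.3 and 2.4. We make explicit the continuity and nonemptiness that their proof uses. As in CPW, "quadratic" means of degree at most two.

**ASSUMPTION 2.4** (Quadratic objective). *Each $f_\ell$ is continuous, quadratic in the displacement for every design, and bounded below on the graph of $\mathcal S_\ell$ over $\mathcal X$.*

**ASSUMPTION 2.5** (Closed level set). *For some $\nu\in\mathbb R$, the set $\mathcal W:=\{x\in\mathcal S\mid\hat f(x)\le\nu\}$ is nonempty and closed.*

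By Example 3.1 these do not suffice, and we add the following condition. Let $Q_\ell(x)$ be the Hessian of $f_\ell(x,\cdot)$.

**ASSUMPTION 2.6** (Curvature along mechanisms). *For each $\ell$, the restriction of the form $w^TQ_\ell(x)w$ to $\ker K_\ell(x)$ depends only on the topology of $x\in\mathcal X$.*

The argument has two steps. Equilibria can be large only along finitely many mechanisms, and along these the cost can be minimized within a bounded distance.

**LEMMA 2.7** (Decomposition of equilibria). *Let $\mathcal D\subseteq\mathcal S$ be compact. There are a number $R$ and a finite family $\mathcal B$ of matrices with the following property. For all $x\in\mathcal D$, $\ell\in\mathcal L$ and $y\in\mathcal S_\ell(x)$, there are $b\in\mathbb R^m$ and $B\in\mathcal B$ (possibly with no columns) such that*

$$\|b\|\le R,\qquad K_\ell(x)B=0,\qquad y\in\{b+Bs\mid s\ge0\}\subseteq\mathcal S_\ell(x).$$

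*In particular, $\|y\|\le R$ if $x>0$.*

*Proof:* For $\bar x\in\mathcal D$, the set $\{x\in\mathcal D\mid x\ge\bar x/2\}$ is a neighbourhood of $\bar x$ in $\mathcal D$. By compactness, it suffices to treat one such set and one scenario, whose index we drop. Fix an equilibrium $\bar y$ of $\bar x$. Splitting each $K_i$ into rank-one terms gives fixed vectors $a_j$ with

$$K(x)=\sum_jd_ja_ja_j^T,\qquad K(\bar x)=\sum_j\bar d_ja_ja_j^T,\qquad 0\le\bar d_j\le2d_j .$$

Let $c_i^T$ be the rows of $C$. Prescribing a sign, $\ge0$ or $\le0$, for each of the linear forms $a_j^T$ and $c_i^T$ defines a polyhedral cone. These finitely many cones cover $\mathbb R^m$. Let $E$ be a finite set containing generators for each of them. Choose $T>0$ so large that, for all $e\in E$ and all $i,j$,

$$c_i^T(\bar y+Te)>g_i\ \text{ if }c_i^Te>0,\qquad T|a_j^Te|>3|a_j^T\bar y|\ \text{ if }a_j^Te\ne0. \tag{4}$$

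Neither $E$ nor $T$ depends on $x$ or $y$.

Write $y-\bar y=\sum_es_ee$ with $s_e\ge0$, using the generators of a single cone. Each form $a_j^T$ or $c_i^T$ has one sign on all terms of this sum. Consequently, if $0\le s'_e\le s_e$, the value of $c_i^T$ at $\bar y+\sum_es'_ee$ lies between its values at $\bar y$ and $y$. All such points therefore belong to $\mathcal Y$.

Consider a generator with $s_e\ge T$. Both $\bar y+Te$ and $y-Te$ belong to $\mathcal Y$. Thus (4) gives $Ce\le0$, and (1), applied at $y$ and at $\bar y$, gives

$$e^TK(x)y\le F^Te\le e^TK(\bar x)\bar y. \tag{5}$$

Put $\alpha_j:=|a_j^Te|$ and $\beta_j:=|a_j^T\bar y|$. The agreement of signs gives $(a_j^Te)\,a_j^T(y-\bar y)\ge T\alpha_j^2$. Hence the left side of (5) is at least $\sum_jd_j\alpha_j(T\alpha_j-\beta_j)$. The right side is at most $\sum_j2d_j\alpha_j\beta_j$, so

$$\sum_jd_j\alpha_j(T\alpha_j-3\beta_j)\le0 .$$

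By (4), every $d_j\alpha_j$ vanishes. It follows that $K(x)e=K(\bar x)e=0$, and then $F^Te=0$ by (5).

Let the columns of $B$ be the generators with $s_e\ge T$, and put $b:=\bar y+\sum_{s_e<T}s_ee\in\mathcal Y$. There are finitely many possible $B$, and $\|b\|\le\|\bar y\|+T\sum_{e\in E}\|e\|$. The set $\{b+Bs\mid s\ge0\}$ lies in $\mathcal Y$, and $\Pi(x,\cdot)$ is constant on it. Since it contains $y$, it consists of equilibria. □

**LEMMA 2.8** (Quadratic minimization on an orthant). *Let $H$ be symmetric. If $q(s):=\frac12s^THs+p^Ts$ is bounded below on $\{s\ge0\}$, then it has a minimizer there of norm at most $\kappa(H)\|p\|$, where $\kappa(H)$ depends only on $H$.*

*Proof:* For each index set $J$ with $H_{JJ}$ positive definite, let $s^J$ minimize $q$ among the vectors supported in $J$. Its $J$-part is $-H_{JJ}^{-1}p_J$. We include $s^\emptyset:=0$. It suffices to show that every $s'\ge0$ satisfies $q(s')\ge q(s^J)$ for some $s^J\ge0$, since the best of these finitely many points is then the required minimizer.

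Among the $s\ge0$ with $q(s)\le q(s')$, choose one with minimal support $J$. Suppose that $d^THd\le0$ for some $d\ne0$ supported in $J$. The line $s+\mathbb Rd$ meets the orthant in a segment or a half-line. There $q$ is concave and bounded below, so it is least at an endpoint. That endpoint has smaller support, a contradiction.

Thus $H_{JJ}$ is positive definite, and $q$ does not increase along the segment from $s$ to $s^J$. By minimality, no coordinate in $J$ vanishes on this segment. Hence $s^J\ge0$. □

**PROPOSITION 2.9** (Existence under a closed level set). *Let Assumptions 2.4 and 2.6 hold. Then Assumptions 2.2 and 2.5 are equivalent, and under either of them problem (2) has an optimal solution.*

*Proof:* Let Assumption 2.5 hold, and apply Lemma 2.7 to the compact set $\mathcal W$. Given $x\in\mathcal W$ and $y\in\mathcal S_\ell(x)$, take the corresponding $b$ and $B$. The quadratic $s\mapsto f_\ell(x,b+Bs)$ is bounded below on $\{s\ge0\}$.

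By Assumption 2.6, its Hessian $B^TQ_\ell(x)B$ is one of finitely many matrices. Its gradient at zero is bounded independently of $x$ and $y$. Indeed, $\|b\|\le R$, and the coefficients of $f_\ell(x,\cdot)$ are continuous in $x$, being fixed linear combinations of finitely many of its values.

Lemma 2.8 now yields $y'\in\mathcal S_\ell(x)$ with $f_\ell(x,y')\le f_\ell(x,y)$ and $\|y'\|\le r$, where $r$ is independent of $x$, $\ell$ and $y$. A minimizer of $f_\ell(x,\cdot)$ over the compact set $\{z\in\mathcal S_\ell(x)\mid\|z\|\le r\}$ is therefore a minimizer over $\mathcal S_\ell(x)$. So Assumption 2.2 holds for any $x^0\in\mathcal W$, and Proposition 2.3 gives an optimal solution.

Conversely, let Assumption 2.2 hold and put $\nu:=\hat f(x^0)$. Then $\mathcal W$ is the projection of the nonempty compact set $\{(x,y)\in\mathcal G\mid\Phi(x,y)\le\nu,\ \|y_\ell\|\le r\text{ for all }\ell\}$. □

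**REMARK 2.10** (Extended compliance). Let $\lambda_\ell$ be a multiplier for the contact conditions. At equilibrium, the extended compliance $F_\ell^Ty_\ell+g_\ell^T\lambda_\ell$ equals $-2\Pi_\ell(x,y_\ell)$, so we may take $f_\ell:=-2\Pi_\ell$. Its Hessian vanishes on mechanisms, which gives Assumption 2.6. Comparison with a fixed point of $\mathcal Y_\ell$ gives the lower bound in Assumption 2.4.

The function $\sum_\ell\rho_\ell\sup_{z\in\mathcal Y_\ell}f_\ell(x,z)$ is lower semicontinuous and equals $\hat f$ on $\mathcal S$. It is $+\infty$ on $\mathcal X\setminus\mathcal S$, since a quadratic bounded below on a nonempty polyhedron attains its minimum (Frank and Wolfe, 1956). Assumption 2.5 thus holds for every $\nu>v^*$. This recovers the application in CPW 2.6. □

We turn to positive designs. The next result is CPW 2.9, without its restriction to one contact condition per node. Differentiability results of this kind for polyhedra are classical; compare Haraux (1977).

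**PROPOSITION 2.11** (Regularity for positive designs). *On $\{x>0\}$, each equilibrium $y_\ell(x)$ is locally Lipschitz and directionally differentiable. If $l>0$ and the $f_\ell$ are continuously differentiable, the same holds for $\hat f$ on $\mathcal X$.*

*Proof:* Fix a scenario. On a compact set of positive vectors, the eigenvalues of $K(x)$ are at least some $\gamma>0$. Adding the inequalities (1) for two such vectors gives

$$\gamma\,\|y(x')-y(x)\|\le\|K(x')-K(x)\|\,\|y(x)\| .$$

Fixing $x$ shows that $y(\cdot)$ is bounded on the set. The same inequality then shows that it is Lipschitz there.

The point $y(x)$ minimizes $\Pi(x,\cdot)$ on the affine set defined by its active constraints. For a fixed direction $d$ and small $\tau$, the value $y(x+\tau d)$ is therefore given by one of finitely many rational functions of $\tau$, all smooth at zero. Two distinct such functions agree at only finitely many points, so no two agree anywhere in some interval $(0,\varepsilon)$. By continuity, $y(x+\tau d)$ coincides with a single one on $[0,\varepsilon)$, and so has a right derivative at zero. The chain rule gives the claim for $\hat f$. □

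Finally, let $l=0$ and let $l^t>0$ decrease to zero, with the sets $\mathcal X^t:=\{x\in\mathcal X\mid x\ge l^t\}$ nonempty. Let $(x^t,y^t)$ solve (2) with $\mathcal X^t$ in place of $\mathcal X$. Such solutions exist because the equilibria are continuous on $\mathcal X^t$. The following is a corrected form of CPW 2.11.

**PROPOSITION 2.12** (Continuity in the lower design bounds). *Let the $f_\ell$ be continuous. Let Assumption 2.1 hold, or let Assumption 2.5 hold with $\nu>v^*$. Suppose that (2) has an optimal design $x^*$ for which each $f_\ell(x^*,\cdot)$ is constant on $\mathcal S_\ell(x^*)$. Then $\Phi(x^t,y^t)\to v^*$, the sequence $(x^t,y^t)$ is bounded, and all its accumulation points solve (2). In particular, the distance from $x^t$ to the set of optimal designs tends to zero.*

*Proof:* The segment from $x^*$ to a positive design is a compact subset of $\mathcal S$. By Lemma 2.7, the equilibria at its positive points are bounded. Hence there are positive designs $z^k\to x^*$ whose equilibria converge. The limits are equilibria of $x^*$, so $\hat f(z^k)\to v^*$ by the constancy hypothesis. Each $z^k$ belongs to $\mathcal X^t$ for large $t$. Therefore $(x^t,y^t)$ is a minimizing sequence for (2).

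Under Assumption 2.1, every minimizing sequence is bounded, as shown in Proposition 2.3. In the other case $x^t\in\mathcal W$ for large $t$, and Lemma 2.7 bounds $y^t$ because $x^t>0$. Now apply (3). □

Extended compliance is constant on every equilibrium set, so by Remark 2.10 it satisfies these hypotheses.

## 3 Counterexamples

Each example has one scenario, no contact conditions, $V=1$ and $l=0$. Subscripts on $y$ now denote coordinates.

### 3.1 Existence

**EXAMPLE 3.1** (A closed level set without an optimal design). Let $u=(\frac12,1,1)^T$ and

$$K(x)=\operatorname{diag}(x_1,\ x_2+x_3),\qquad F=(0,1)^T,\qquad f(x,y)=x_2+(x_2y_1-1)^2 .$$

The objective is a polynomial, convex and quadratic in $y$, and positive on $\mathcal X\times\mathbb R^2$. Every design has the equilibrium $(0,1/(x_2+x_3))$, whose cost is at most $2$. Thus $\mathcal W=\mathcal X$ for $\nu=2$, and Assumptions 2.4 and 2.5 hold.

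For $0<\varepsilon\le1$, the design $(0,\varepsilon,1-\varepsilon)$ has the equilibrium $(1/\varepsilon,1)$, whose cost is $\varepsilon$. The infimum is therefore zero, and it is not attained. This refutes CPW 2.5. By Proposition 2.3, Assumption 2.2 fails, which refutes CPW 2.8. □

### 3.2 Continuity

**EXAMPLE 3.2** (Convergence to a non-optimal design). Let $u=(1,1,1)^T$ and

$$y^TK(x)y=x_1y_1^2+x_2(y_1-y_2)^2+x_3y_3^2,\qquad F=(1,0,1)^T,\qquad f(x,y)=\|y\|^2 .$$

This is the objective used in the experiments of CPW, and it satisfies Assumption 2.1. Equilibria exist exactly when $x_1,x_3>0$, and then $y_1=1/x_1$ and $y_3=1/x_3$. If $x_2>0$ then $y_2=y_1$, whereas $y_2$ is arbitrary if $x_2=0$. The unique optimal design is $(\frac12,0,\frac12)$, with value $8$.

A positive design costs $2/x_1^2+1/x_3^2\ge9$. For a small common lower bound $\varepsilon>0$, the optimal design has $x_2=\varepsilon$ and $x_1/x_3=2^{1/3}$. So neither the values nor the designs converge to those of the limit problem. This refutes CPW 2.11, and shows that the constancy hypothesis in Proposition 2.12 cannot be omitted. □

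**EXAMPLE 3.3** (The level must exceed the optimal value). Let $u=(1,1)^T$, $K(x)=\operatorname{diag}(x_1,x_2)$, $F=(1,0)^T$ and $f=x_1x_2$. For $\nu=v^*=0$, the set $\mathcal W=\{(1,0)\}$ is closed. For a small common lower bound $\varepsilon$, the design $(\varepsilon,1-\varepsilon)$ is optimal. It tends to $(0,1)$, which has no equilibrium. Hence $\nu>v^*$ in Proposition 2.12 cannot be weakened to $\nu\ge v^*$. □
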